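# Matching the Tightest High-Order Upper Bound on the Partition Function Is as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based upper bounds on the partition function are tightened by optimizing their covering numbers. When this optimization is intractable, one may hope for another bound that is easy to compute and at least as tight. We show that this hope fails for regions of three variables. Under the Learning with Errors assumption, there are Ising models on a grid of $n$ variables on which the mini-bucket bound is exact up to $1/n$ for a hidden elimination order, while every polynomial-time upper bound, of any form, errs by $n^{1-\delta}$. We also prove, with no complexity assumption, that an upper bound given by a polynomial-size linear or semidefinite program cannot certify, even roughly, that Bayesian networks with two parents per variable sum to one. Both results come from one construction, which adapts the wire labels of garbled circuits.

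## 1 Introduction

Graphical models describe a joint distribution through interactions among small groups of variables. Their normalizing constant, the partition function, is needed to evaluate probabilities and to fit parameters. It is hard to approximate in general, so one often settles for an upper bound and tries to make it tight.

A standard way to obtain upper bounds is to replace the entropy by a weighted sum of the entropies of small regions. For regions of two variables, the weights can be tightened efficiently over all spanning trees [28]. For larger regions the natural choices are indexed by hypertrees or by elimination orders [7, 10, 19], and selecting the best of these leads to NP-hard problems. Hazan, Peng and Shashua [14] avoid this difficulty by turning to fractional coverings, which are tightened by a convex program. They point out that the bounds based on elimination orders can be tightened over only a few orders.

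Their work illustrates that hardness within one family of bounds need not be an obstacle. It is NP-hard to select the best partition of the variables into triples, yet the tightened fractional covering bound is at least as good as every partition. This raises a basic question: *is there an efficiently computable upper bound that is at least as tight as every bound the regions can support?*

In this paper we show that the answer is negative under the Learning with Errors (LWE) assumption. We construct pairwise binary models on the grid for which mini-bucket elimination, with three variables per mini-bucket and a suitable order, is within $1/n$ of $\ln Z$. On these models every polynomial-time upper bound exceeds $\ln Z$ by $n^{1-\delta}$, for any fixed $\delta>0$. The competing algorithm is unrestricted and need not produce an order. Such a result cannot come from a many-one NP-hardness reduction unless the polynomial hierarchy collapses. For bounds given by linear or semidefinite programs we prove a counterpart that needs no assumption.

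We first define the bounds and the assumption. We then build models with a hidden elimination order, and apply them to general algorithms and to convex programs.

## 2 Notations, Problem Setup and Background

Let $x\in\{0,1\}^n$. A model is a collection of potentials $\phi_r(x_r)$ over regions $r\in\mathcal R$. We write $\phi(x)=\sum_r\phi_r(x_r)$ and $Z=\sum_x\exp\phi(x)$. With $H$ denoting entropy,

$$\ln Z=\max_p\ \{E_p[\phi]+H(p)\}. \tag{1}$$

Our variables are the sites of a $\sqrt n\times\sqrt n$ grid, and the region graph $G$ consists of all nonempty subsets of its $2\times2$ squares. We call such a model a *grid model*. It is *pairwise* if each $\phi_r$ is a polynomial of degree at most two. A pairwise grid model is thus an Ising model with fields and with horizontal, vertical and diagonal couplings.

Real covering numbers $c_r$ are *valid* if $H(p)\le\sum_r c_rH(p(x_r))$ for every distribution $p$. The local polytope $L(G)$ consists of the families of distributions $b_r(x_r)$ that agree under marginalization. Valid numbers give the upper bound

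$$U(c,\phi)=\max_{b\in L(G)}\Big\{\sum_{r,x_r}b_r(x_r)\phi_r(x_r)+\sum_r c_rH(b_r)\Big\}. \tag{2}$$

Fractional coverings are the special case $c_r\ge0$ and $\sum_{r\ni i}c_r=1$ for every $i$ [9, 14, 21]. The fully tightened bound $U^*(\phi)$ is the infimum of (2) over all valid $c$.

We compare algorithms with a much simpler bound. A *plan* is an ordering of the variables together with a choice, for each $i$, of a region $r_i$ of size at most three whose last variable is $i$. Its value is

$$\sum_i\ \max_{x_{r_i\setminus i}}\ \ln\sum_{x_i}\exp\phi_{r_i}(x_{r_i})\ +\sum_{r\text{ not chosen}}\max_{x_r}\phi_r(x_r). \tag{3}$$

This is mini-bucket elimination [7] in the reverse order, with one function in each mini-bucket. Given the plan, it is evaluated in one pass. Let $U_{\rm mb}(\phi)$ be the least value of a plan. The following relation is known [10, 19].

**Theorem 1.** *Every grid model satisfies $\ln Z\le U^*\le U_{\rm mb}$.*

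**Proof:** The first inequality follows from (1), since true marginals belong to $L(G)$. For the second, fix a plan. By the chain rule, $H(p)\le\sum_iH(x_i\mid x_{r_i\setminus i})$, and the right side defines valid covering numbers. For $b\in L(G)$, apply (1) to the single variable $x_i$, conditionally on $x_{r_i\setminus i}$. This gives

$$E_{b_{r_i}}[\phi_{r_i}]+H(b_{r_i})-H(b_{r_i\setminus i})\le\max_{x_{r_i\setminus i}}\ln\sum_{x_i}\exp\phi_{r_i}(x_{r_i}).$$

Sum over $i$ and bound each remaining potential by its maximum. □

We use LWE with the following parameters. For a dimension $\lambda$, let $m=\lambda^2$ and let $q$ be the least prime above $16\lambda^6$. Draw $A\in\mathbb Z_q^{\lambda\times m}$ and $s_0\in\mathbb Z_q^\lambda$ uniformly. Let $\eta_1,\dots,\eta_m$ be independent centered Gaussians of variance $\lambda$, rounded to the nearest integer. Set

$$M=\begin{pmatrix}A\\ s_0^\top A+\eta^\top\end{pmatrix}\in\mathbb Z_q^{(\lambda+1)\times m}. \tag{4}$$

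The *advantage* of an algorithm in distinguishing two distributions is the absolute difference of its acceptance probabilities. The **LWE assumption** states that every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $M$ from a uniform matrix. Regev [23] showed that an efficient distinguisher yields an efficient quantum algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor.

## 3 Hiding an Elimination Order

In this section we construct models in which a good order corresponds to a binary solution of a linear system. We work with Boolean constraints, and begin by showing how to place them on the grid.

A *gate system* $\Sigma$ is a set of bits with a list of constraints $o=\mathrm{NAND}(a,b)$, where $a=b$ is allowed. Unlike a circuit, it may have cycles, and a bit may be the output of several gates. Its *size* is one plus the number of bits plus three times the number of gates. We write $\#\Sigma$ for its number of solutions.

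A set $S$ of bits *generates* $\Sigma$ if the other bits can be listed so that each is the output of a gate whose inputs are in $S$ or earlier in the list. In that case $\#\Sigma\le2^{|S|}$.

**Theorem 2.** *Let $\Sigma$ have size at most $W$, let $n\ge4W^2$ be a square, and let $K\ge1$ be an integer. Set $\tau=\lfloor\sqrt n/(2W)\rfloor^2\ge n/(16W^2)$. One can construct in polynomial time an integer $n_0$ and a pairwise grid model with $|\phi_r|\le3K$ such that, for every generating set $S$,*

$$n_0\ln2+\tau\ln\#\Sigma\ \le\ \ln Z\ \le\ U_{\rm mb}\ \le\ (n_0+\tau|S|)\ln2+n\exp(-K).$$

**Proof:** We use the two colors of the checkerboard as two wiring layers. Let $h=W\sqrt\tau$. For $0\le v,w<h$, define the distinct sites

$$\alpha(v,w)=(v+w,\ w-v+h-1),\qquad\beta(v,w)=\alpha(v,w)+(1,0).$$

They lie in $\{0,\dots,\sqrt n-1\}^2$ because $2h\le\sqrt n$. The triple $\alpha(v,w),\beta(v,w),\alpha(v,w+1)$ lies in one square, and so does the pair $\beta(v,w),\beta(v+1,w)$.

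Split the range of $(v,w)$ into $\tau$ tiles of size $W\times W$. Each tile receives a copy of $\Sigma$, which we describe in local coordinates. A *wire* is an equality constraint between two sites.

- Number the bits $v=1,2,\dots$. For bit $v$, join consecutive sites of the row $\alpha(v,\cdot)$ by wires.
- Number the gates $g=0,1,\dots$. Assign columns $3g,3g+1,3g+2$ to the two inputs and the output of gate $g$. For each such column $w$, join consecutive sites of $\beta(\cdot,w)$. Also join $\beta(v,w)$ to $\alpha(v,w)$, where $v$ is the bit assigned to that column.
- For $w=3g+1$, add the wires $\beta(0,w-1)=\alpha(0,w-1)=\alpha(0,w)$ and $\beta(0,w+1)=\alpha(0,w+1)$. Impose $\alpha(0,w+1)=\mathrm{NAND}(\alpha(0,w),\beta(0,w))$. These three sites are the *pins* of the gate.

Let $n_0$ count the *idle* sites, which meet no wire. The other sites fall into classes connected by wires, one for each bit of each copy. The constraints therefore have $2^{n_0}(\#\Sigma)^\tau$ solutions.

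Give each wire the potential $-K(a-b)^2$ and each gate the potential

$$-K\big(ab+(3-2a-2b)(1-o)\big).$$

All other potentials are zero. A satisfied constraint has potential $0$, and a violated one has potential in $[-3K,-K]$. Each solution contributes $1$ to $Z$, which proves the lower bound.

For the upper bound, start a plan with the idle sites and one site for each bit of $S$ in each copy. These sites choose their singleton regions and contribute $\ln2$ each. The rest of a class can be reached along wires from any one of its sites. Since $S$ generates $\Sigma$, the remaining sites can thus be listed so that each is determined from earlier sites by a wire or a gate. Each chooses that region and contributes at most $\ln(1+\exp(-K))\le\exp(-K)$. The regions not chosen have maximum $0$. □

Our gate system appears in Fig. 1. It is written in terms of *registers*, which are groups of bits, and *rules*, which equate a register with a function of other registers. Each rule is implemented by a NAND circuit with fresh internal bits, whose final gates have the bits of the target register as their outputs. A constant is computed from any key bit. The internal bits are determined by the registers, so they do not affect the number of solutions.

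> **The gate system $\Sigma(M,t)$:** Given $M\in\mathbb Z_q^{d\times m}$, $t\in\mathbb Z_q^d$, a power of two $Q$, an integer $L$, and a Boolean-valued decoder $\mathrm{dec}$.
>
> There is one *key* register of $\sigma$ bits, shared by $L$ otherwise disjoint blocks. Each block has:
>
> - a bit $\Delta$;
> - *tokens* $T_j^0,T_j^1\in\{0,\dots,Q-1\}$, for $1\le j\le m$;
> - *partial sums* $P_{i,j}^a\in\mathbb Z_q$, for $1\le i\le d$, $0\le j\le m$ and $a\in\mathbb Z_q$.
>
> Each block has the following rules.
>
> 1. $P_{i,0}^0=0$, and $P_{i,0}^a=a\Delta$ for $a\ne0$.
> 2. $P_{i,j}^{\,a+zM_{ij}}=P_{i,j-1}^a+M_{ij}T_j^z \bmod q$, for all $i,a$, all $j\ge1$, and $z\in\{0,1\}$.
> 3. $\Delta=\mathrm{dec}\big(\text{key},(P_{1,m}^{t_1},\dots,P_{d,m}^{t_d})\big)$.
> 4. $T_j^1=T_j^0+\Delta\bmod Q$, and separately $T_j^0=T_j^1-\Delta\bmod Q$.

Figure 1: *Superscripts index distinct registers. Elements of $\mathbb Z_q$ occupy $\lceil\log_2q\rceil$ bits. The circuits read them modulo $q$ and output representatives in $\{0,\dots,q-1\}$.*

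An order that starts from one token in each column reaches the decoder if its choices solve the linear system. The intended solutions of a block, in contrast, make no reference to such choices. For $\Delta\in\{0,1\}$ and a *mask* $u\in\{0,\dots,Q-1\}^m$, the *canonical assignment* is

$$T_j^z=u_j+z\Delta\bmod Q,\qquad P_{i,j}^a=\sum_{l\le j}M_{il}u_l+a\Delta\bmod q. \tag{5}$$

Different pairs $(\Delta,u)$ give different assignments.

**Theorem 3.** *The system $\Sigma(M,t)$ has the following properties.*

*(a) It is generated by the key together with $\Delta,T_1^0,\dots,T_m^0$ from every block.*

*(b) If $y\in\{0,1\}^m$ and $My=t$, it is generated by the key together with $T_1^{y_1},\dots,T_m^{y_m}$ from every block.*

*(c) Suppose that $\Delta=0$, or that all $u_j\le Q-2$, or that $q=Q=2$. Then (5) satisfies all rules of its block if and only if $\mathrm{dec}(\mathrm{key},Mu+\Delta t)=\Delta$.*

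**Proof:** Suppose the key, $\Delta$ and one token in each column have been listed. Rule 4 gives the other tokens, and rule 1 gives every $P_{i,0}^a$. Rule 2 with $z=0$ gives every $P_{i,j}^a$, by induction on $j$. All internal bits then follow. This proves (a).

For (b), it suffices to derive $\Delta$. Let $a_{ij}=\sum_{l\le j}M_{il}y_l$. The register $P_{i,0}^0$ is a constant. Rule 2 with $z=y_j$ derives $P_{i,j}^{a_{ij}}$ from $P_{i,j-1}^{a_{i,j-1}}$ and $T_j^{y_j}$. Since $a_{im}=t_i$, we obtain all inputs of rule 3.

For (c), rules 1 and 4 hold by definition. In each of the three cases $T_j^z\equiv u_j+z\Delta\pmod q$. Both sides of rule 2 therefore equal $\sum_{l\le j}M_{il}u_l+(a+zM_{ij})\Delta$. The vector passed to the decoder in rule 3 is $Mu+\Delta t$. □

Thus a binary solution of $My=t$ saves one generator in every block. On the other hand, if some key recovers $\Delta$ from $Mu+\Delta t$, then $\Delta$ is an additional free bit and almost doubles the number of solutions of the block. Any upper bound that competes with the best order has to tell these cases apart.

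## 4 Tightening by Efficient Algorithms

We now arrange for the two cases to be the encryptions of zero and one in Regev's cryptosystem [23]. The randomness of the encryption becomes the elimination order, and the decryption key becomes a value of the key register.

**Theorem 4.** *There is a constant $C$ with the following property. Given a sufficiently large $\lambda$, a square $n\ge\lambda^C$, an integer $K\ge1$ and a bit $\mu$, one can sample in polynomial time a number $F$ and a pairwise grid model $\phi$ with $|\phi_r|\le3K$. For some $\Gamma=\Gamma(n,\lambda)\ge n/\lambda^C$:*

*(a) If $\mu=0$, then*

$$F\le\ln Z\le U_{\rm mb}\le F+n\exp(-K).$$

*(b) If $\mu=1$, then with probability $1-2^{-\Omega(\lambda)}$,*

$$F+(1-3/\lambda)\Gamma\le\ln Z\le U_{\rm mb}\le F+\Gamma+n\exp(-K).$$

*(c) An algorithm that distinguishes the two distributions of $(\phi,F)$ with advantage $\epsilon$ yields an LWE distinguisher with advantage at least $\epsilon/2-2^{-\lambda}$, using $\mathrm{poly}(n,\log K)$ additional time.*

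**Proof:** Draw $M$ as in (4), with $d=\lambda+1$. Draw $y\in\{0,1\}^m$ uniformly and set

$$t=My+\mu\,(0,\dots,0,\lfloor q/2\rfloor)^\top.$$

Let $Q$ be the power of two in $[\lambda^3,2\lambda^3)$. The key has $\sigma=d\lceil\log_2q\rceil$ bits and is read as a vector $s\in\mathbb Z_q^d$. Take $L=\sigma\lambda$ blocks.

Write $\|a\|$ for the distance from $a$ to the nearest multiple of $q$. Call $s$ *good* if

$$Q\sum_j\|(s^\top M)_j\|<q/8\qquad\text{and}\qquad\|s^\top t\|\ge q/4. \tag{6}$$

Define $\mathrm{dec}(s,v)=1$ if $s$ is good and $\|s^\top v\|>q/8$, and $\mathrm{dec}(s,v)=0$ otherwise.

The decoder has a polynomial-size circuit, and each block has $O(dmq)$ rules. Hence $\Sigma(M,t)$ has size at most a fixed polynomial $W=W(\lambda)$. Choose $C$ so that $16W^2\le\lambda^C$, apply Theorem 2, and set

$$F=n_0\ln2+\tau(\sigma\ln2+Lm\ln Q),\qquad\Gamma=\tau L\ln2\ge n/\lambda^C.$$

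The pair $(\phi,F)$ is computed from $(M,t)$ alone.

*Part (a).* Here $t=My$, so every $s$ satisfies $\|s^\top t\|\le\sum_j\|(s^\top M)_j\|$. No key is good, and the decoder is identically zero. By Theorem 3(c), every key and every choice of masks gives a solution with $\Delta=0$ in all blocks. Thus $\#\Sigma\ge2^\sigma Q^{Lm}$. By Theorem 3(b), there is a generating set of $\sigma+Lm\log_2Q$ bits. Theorem 2 gives (a).

*Part (b).* With probability at least $1-2m\exp(-\lambda/2)$, all $|\eta_j|\le\lambda$. Assume this and take $s=(-s_0,1)$, so that $s^\top M=\eta^\top$. Then

$$Q\sum_j\|\eta_j\|<2\lambda^6<q/8,\qquad\|s^\top t\|\ge\lfloor q/2\rfloor-\lambda^3\ge q/4.$$

Thus $s$ is good. For every mask $u$ we have $\|s^\top Mu\|<q/8$, and therefore $\|s^\top(Mu+t)\|>q/8$. With this key the decoder always returns $\Delta$.

By Theorem 3(c), each block then has at least

$$Q^m+(Q-1)^m\ge Q^m(2-m/Q)\ge Q^m(2-1/\lambda)$$

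solutions. Theorem 2 gives

$$\ln Z\ge F-\tau\sigma\ln2+\tau L\ln(2-1/\lambda).$$

We have $\tau\sigma\ln2=\Gamma/\lambda$ and $\ln(2-1/\lambda)\ge\ln2-1/\lambda$. Since $1+1/\ln2<3$, the lower bound follows. The upper bound follows from Theorems 2 and 3(a).

*Part (c).* Given a challenge matrix $M$, choose $\mu$ and $y$ at random and build $(\phi,F)$. Run the algorithm, and accept if its output equals $\mu$. If $M$ follows (4), the acceptance probability differs from $1/2$ by $\epsilon/2$.

If $M$ is uniform, then $y\mapsto My$ is a universal hash function. By the leftover hash lemma [13], $(M,My)$ is within statistical distance $\sqrt{q^d/2^m}\le2^{-\lambda}$ of uniform. The same holds for $(M,t)$ under either value of $\mu$, so the acceptance probability is within $2^{-\lambda}$ of $1/2$. □

Our main result follows by choosing the parameters.

**Theorem 5.** *Assume LWE and fix $\delta\in(0,1)$.*

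*(a) For infinitely many $n$, there is an efficiently samplable distribution of pairwise grid models with $|\phi_r|=O(\log n)$, all satisfying*

$$U_{\rm mb}\le\ln Z+1/n.$$

*On this distribution, every randomized polynomial-time algorithm that always outputs an upper bound on $\ln Z$ outputs more than $\ln Z+n^{1-\delta}$ with probability $1-o(1)$.*

*(b) No randomized polynomial-time algorithm outputs, on every pairwise grid model and with probability at least $2/3$, a number in*

$$[\,\ln Z-n^{1-\delta},\ \ U_{\rm mb}+n^{1-\delta}\,].$$

*In particular, no quantity that always lies between $\ln Z$ and $U_{\rm mb}$, including $U^*$, can be approximated within $n^{1-\delta}$.*

**Proof:** Apply Theorem 4 with $n=\lceil\lambda^{C/\delta}\rceil^2$ and $K=\lceil2\ln n\rceil$. Then $n$ is polynomial in $\lambda$, $\Gamma\ge n^{1-\delta/2}$, and $n\exp(-K)\le1/n$. Consider the test that accepts when the output of the algorithm exceeds $F+\Gamma/2$.

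For (a), use the distribution with $\mu=0$. An upper bound passes the test with probability $1-o(1)$ when $\mu=1$. By Theorem 4(c), it also does so when $\mu=0$. In that case $\ln Z\le F+1/n$, so the error is at least $\Gamma/2-1/n$, which exceeds $n^{1-\delta}$ for large $n$.

An algorithm as in (b) passes with probability at most $1/3$ when $\mu=0$, and at least $2/3-o(1)$ when $\mu=1$. By Theorem 4(c), this contradicts the assumption. □

The difficulty is not confined to methods that give bounds. With these parameters, the best plan has error $O(\Gamma/\lambda)$ in both cases of Theorem 4. The same test shows that no efficient estimator achieves error $\Gamma/3$ with probability $2/3$ in both.

On the grid the error is close to the largest possible. Suppose the LWE assumption holds against time $2^{\lambda^\gamma}$ for some $\gamma>0$. Take $n=\lceil\exp(\lambda^{\gamma/2})\rceil^2$ and $K=\lceil(C+1)\ln\lambda\rceil=O(\log\log n)$. The same proof gives Theorem 5(b) with error $n/(\log n)^{O(1)}$. Conversely, cut the grid into boxes of side $\sqrt{\log n}$, sum each box exactly, and replace each potential that crosses between boxes by its maximum. This takes polynomial time and has error $O(Kn/\sqrt{\log n})$. The fractional covering that gives weight one to each box is at least as tight. Under the stronger assumption, it therefore attains the best worst-case error on these models up to a power of $\log n$.

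One may ask whether $\mathrm{P}\ne\mathrm{NP}$ could replace LWE. If $U_{\rm mb}\le F$, a plan is a short proof that $\ln Z\le F+1$. If $\ln Z\ge F+3$, the protocol of Goldwasser and Sipser [11], applied to rounded weights, is an Arthur–Merlin proof that $\ln Z>F+1$. A many-one reduction from satisfiability to this gap problem, in either orientation, would give $\mathrm{coNP}\subseteq\mathrm{AM}$ and collapse the polynomial hierarchy [4].

The same entropy inequalities are used to bound the size of database relations. There, a *key* is a set of attributes from which the functional dependencies determine all the others.

**Theorem 6.** *Assume LWE and fix $\delta\in(0,1)$. Consider $n$ Boolean attributes and functional dependencies with at most two attributes on the left. Let $N$ be the largest size of a relation satisfying them, and let $\kappa$ be the smallest size of a key. No randomized polynomial-time algorithm outputs a number in $[\log_2N,\ \kappa+n^{1-\delta}]$ with probability $2/3$ on every instance.*

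**Proof:** Use the sites of the models in Theorem 5 as attributes. Each gate gives a dependency from its inputs to its output, and each wire gives one in each direction. When $\mu=0$, the initial sites of the plan form a key, so $\kappa\le F/\ln2$. When $\mu=1$, the lower bound in Theorem 4(b) counts exact solutions of the constraints, and these form a relation satisfying the dependencies. Thus $\ln N\ge F+(1-3/\lambda)\Gamma$ with high probability, and the same test applies. □

## 5 Tightening by Convex Programs

Tightening is usually carried out by a convex program whose form is fixed in advance and whose input is the vector of potentials. For such programs we need no complexity assumption, and the hard models are simply Bayesian networks.

An upper bound $U(\phi)$ has a *semidefinite formulation of size $R$* if

$$U(\phi)=\inf\{\xi:(\phi,\xi)\in\Omega\},$$

where $\Omega$ is closed under increasing $\xi$ and is an affine image of an affine slice of the cone of $R\times R$ positive semidefinite matrices. A *linear formulation* uses the cone $\mathbb R_+^R$ instead.

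Up to a small error, this covers programs that contain entropies. Consider

$$\min_{w\in\mathcal W}\ \max_{b\in L(G')}\Big\{\sum_{r,x_r}b_r(x_r)\phi_r(x_r)+\sum_{r'\subset r}w_{r,r'}\big(H(b_r)-H(b_{r'})\big)\Big\}. \tag{7}$$

Here $G'\supseteq G$ has polynomially many regions of size $O(\log n)$, and $r'$ may be empty. The set $\mathcal W$ consists of nonnegative, polynomially bounded weights that give valid covering numbers, and it has a polynomial-size linear or semidefinite description. Neither $G'$ nor $\mathcal W$ depends on $\phi$. The tightened fractional covering and tree-reweighted bounds have this form.

Each conditional entropy in (7) is a sum of terms $-a\ln(a/a')$ with $0\le a\le a'\le1$. Such a term is at most $\theta a'-a-a\ln\theta$ for every $\theta>0$. Rounding $a/a'$ up shows that the minimum over $\theta\in\{1/J,2/J,\dots,1\}$ exceeds the term by at most $1/J$. For a suitable polynomial $J$, this substitution raises (7) by at most one. It makes the inner maximization a linear program whose objective is linear in $(\phi,w)$. Its dual, together with the description of $\mathcal W$, is a formulation of polynomial size.

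We use two known results on the complete graph with an even number $k$ of vertices. Consider the matrix whose rows are indexed by the cuts $\chi$ of odd vertex sets, whose columns are indexed by the perfect matchings $y$, and whose entries are

$$|\chi\cap y|-\tfrac12. \tag{8}$$

Its nonnegative rank is $2^{\Omega(k)}$ [5, Theorems 2.8 and 3.1], a strengthening of [25]. Its positive semidefinite rank is also $2^{\Omega(k)}$, by the recent preprint [22]. Only the semidefinite case below depends on [22].

A *grid Bayesian network* $\pi$ has positive conditional probabilities and at most two parents per variable, with each variable and its parents in a common square. Then $\ln\pi$ is a grid model with $\ln Z=U_{\rm mb}=0$.

**Theorem 7.** *There is a constant $C$ such that the following holds for every even $k\ge C$ and every square $n\ge k^C$. Suppose $U(\phi)\ge\ln Z$ for every grid model on $n$ variables, and $U(\ln\pi)<n/k^C$ for every grid Bayesian network $\pi$. Then every linear or semidefinite formulation of $U$ has size at least $2^{k/C}$.*

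**Proof:** We realize (8), up to shifts and scaling, as a matrix of Kullback–Leibler divergences.

In Fig. 1 take $q=Q=2$. Let $M$ be the vertex–edge incidence matrix of the complete graph, so that $d=k$ and $m=\binom k2$, and let $t$ be the all-ones vector. The key consists of $s\in\{0,1\}^k$ and $\chi\in\{0,1\}^m$, so $\sigma=k+m$. Set $\mathrm{dec}((s,\chi),v)=s^\top v\bmod2$ and $L=4\sigma$.

In each block and for each $j$, add a gate with inputs $T_j^0,\chi_j$ and a fresh output bit. Its only purpose is to put copies of these two bits in one square. The system has size $W=\mathrm{poly}(k)$. Take $C$ with $16W^2\le k^C$, use the layout of Theorem 2, and let $\epsilon=1/n$.

*A network for each matching.* A perfect matching $y$ satisfies $My=t$. Define $\pi_y$ in the following order, in every tile.

1. The idle sites and one site of each key bit are uniform. The other sites of the key bits are derived along wires.
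2. In each block, if $y_j=1$, one site of $T_j^1$ is uniform. If $y_j=0$, the pin of $T_j^0$ in the added gate has the pin of $\chi_j$ as its parent. It is uniform when the parent is $0$, and it equals $0$ with probability $\exp(-\epsilon)$ when the parent is $1$.
3. All remaining sites are derived by wires and gates, using Theorem 3(b).

Each derived site takes the value prescribed by its wire or gate with probability $\exp(-\epsilon)$. The number of derived sites is $n_1=n-n_0-\tau(\sigma+Lm)$, which does not depend on $y$.

*A distribution for each odd set.* Let $s$ indicate an odd vertex set, and let $\chi=M^\top s\bmod2$ indicate its cut. Define $p_s$ by fixing every key to $(s,\chi)$ and making the idle sites uniform. Independently in each block, use the canonical assignment in which $\Delta$ and the $u_j$ with $\chi_j=0$ are independent uniform bits, and $u_j=0$ when $\chi_j=1$. Modulo two,

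$$s^\top(Mu+\Delta t)=\chi^\top u+\Delta|s|=\Delta.$$

By Theorem 3(c), this assignment extends uniquely to the non-idle sites so that all wires and gates hold. Hence

$$H(p_s)=n_0\ln2+\tau L(m-|\chi|+1)\ln2.$$

Exactly $f=|\chi|-|\chi\cap y|$ columns have $y_j=0$ and $\chi_j=1$, and in those columns $T_j^0=0$. Therefore

$$-E_{p_s}[\ln\pi_y]=(n_0+\tau\sigma)\ln2+n_1\epsilon+\tau L\big((m-f)\ln2+f\epsilon\big).$$

*The slack matrix.* By (1), the affine function

$$\ell_s(\phi,\xi)=\xi-E_{p_s}[\phi]-H(p_s)+\tau L(m-|\chi|)\epsilon$$

is nonnegative on $\Omega$. Set

$$\xi_0=\tfrac12\tau L(\ln2+\epsilon)-\tau\sigma\ln2-(n_1+\tau Lm)\epsilon.$$

Then $\xi_0\ge\tau\sigma\ln2-1\ge\tau\ge n/k^C$, so $(\ln\pi_y,\xi_0)\in\Omega$ for every $y$. Substituting the two formulas above gives

$$\ell_s(\ln\pi_y,\xi_0)=\tau L(\ln2-\epsilon)\big(|\chi\cap y|-\tfrac12\big).$$

*Factorization.* We finish with the standard argument of [8, 12, 29]. Given a semidefinite formulation of size $R$, choose a matrix $X_y$ in the slice that maps to $(\ln\pi_y,\xi_0)$. After restricting to the smallest face of the cone that contains the slice, we may assume the slice contains a positive definite matrix. By strong duality, $\ell_s$ is represented on the slice as $\langle Y_s,X\rangle+\rho_s$, with $Y_s\succeq0$ and $\rho_s\ge0$. Evaluating at $X_y$ shows that (8) has positive semidefinite rank at most $R+1$.

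For a linear formulation, linear programming duality gives nonnegative rank at most $R+1$. In both cases $R\ge2^{\Omega(k)}$, and enlarging $C$ completes the proof. □

Taking $k$ of order $n^{\delta/C}$ shows that error $n^{1-\delta}$ requires size $2^{n^{\Omega(\delta)}}$. Taking $k$ of order $\log^2n$ shows that every polynomial-size formulation errs by $n/(\log n)^{O(1)}$ on some Bayesian network. Two parents are necessary for this, since the tightened tree-reweighted bound is exact on all networks with at most one parent per variable.

## 6 Related Work

Our starting point is the tightening framework of [14], which rests on the fractional covering inequalities of [9, 21]. Tree-reweighted bounds were introduced in [28]. Mini-bucket elimination [7], conditional entropy decompositions [10] and weighted mini-buckets [19] all depend on a choice of order. These works improve a bound within a given family. We ask what any efficient bound can achieve in comparison with the best member of such a family.

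Selecting an optimal Bayesian network [6] or an optimal network of bounded treewidth [27] is NP-hard. Such results concern finding the best structure, and they leave room for a tractable relaxation that is tighter than all the structures. The theta function of [20] is a classical example: it bounds the independence number at least as well as every clique cover. [26] prove that the partition function itself is hard to approximate within an exponential factor, but do not supply a local bound that succeeds on the hard instances. Theorem 5 applies to every efficient algorithm, on instances where a very simple local bound succeeds.

In database theory, [15] give a polynomial-time flow bound that is at least as tight as the chain bound for one given order, and they ask about the complexity of the stronger polymatroid bound. Theorem 6 shows that, under LWE, no sound and efficient bound matches the chain bound for all orders at once. It applies to every quantity between the true maximum size and the best chain bound.

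Using cryptography to rule out all efficient methods goes back to [16] in learning theory and [18] in proof complexity, and [2] use LWE in the latter setting. The labels in (5), a mask plus a multiple of one global offset, are taken from the free-XOR technique [17] and from arithmetic garbling [1, 3]. The bound $\#\Sigma\le2^{|S|}$ is familiar from guessing games [24]. The encryption scheme and its security proof are those of [23]. Our contribution is to make all the labels variables of one graphical model, so that evaluating the garbled computation is an elimination order and a recoverable offset is extra entropy.

Theorem 7 follows the slack-matrix method of [8, 12, 29]. The rank lower bounds are due to [5, 22, 25]. What we add is the realization of the matching slack as the divergence from a Bayesian network on the grid.

## 7 Conclusions and Discussion

We have shown that tightening changes character between regions of two and of three variables. With two, one convex program matches every elimination order. With three, no compact linear or semidefinite program does so, and under LWE no efficient algorithm does either. Restricting attention to a tractable family, such as fractional coverings or a few selected orders, therefore has a worst-case cost that a better family cannot remove.

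Our results have two limitations. First, the interactions grow with $n$, as $\log n$ or $\log\log n$, and we do not treat a fixed temperature. Second, the error we prove is slightly less than linear in $n$. On grids with weak enough interactions this cannot be improved. On general graphs it remains open whether, for each fixed $\varepsilon>0$, some polynomial-time upper bound comes within $\varepsilon n$ of the best order.
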